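# BAYESIAN COMPRESSED SENSING WITHOUT RESTRICTED ISOMETRY: THE FULL POSTERIOR ON INCOHERENT FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that the posterior of a hierarchical sparse model can be sampled in nearly linear time under two conditions that can be checked directly on the $m\times n$ sensing matrix. Its coherence must be at most $c/\log^2 n$, and the expected sparsity $s$ must satisfy $s\|\Phi\|^2\le cn/\log^3 n$. For data drawn from the model, the total variation error is an arbitrary inverse power of $n$. On an incoherent tight frame this permits $s$ of order $m/\log^3 n$, even if the frame has $2\sqrt m$ linearly dependent columns. The result covers general symmetric priors and clusters of arbitrarily coherent columns. It also gives polynomial-time computation of the evidence, and inference with unknown noise variance and sparsity. Under a standard lattice assumption, neither condition can be relaxed by more than logarithmic factors.

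*Index Terms*— Hierarchical models, posterior sampling, coherence, pursuit

## 1. INTRODUCTION

Sparse Bayesian Learning [2] was brought to compressed sensing [3] so that a decoder could report its uncertainty. Karseras, Leung and Dai [1] sought to combine this with the guarantees of a pursuit algorithm, down to zero noise. They modified the algorithm of [4] along the lines of Subspace Pursuit [5] and stated guarantees of two kinds. The first requires coherence $t=O(1/s)$, which is easy to check but confines $s$ to $O(\sqrt m)$. The second requires the restricted isometry property (RIP), which fails beyond $\sqrt m$ for some of the most familiar frames. Both concern noiseless recovery. The distribution returned is a single Gaussian, which cannot express doubt about the support.

Later work has addressed the true posterior. The sampler of [6] needs coefficients well above or well below the noise level, and that of [7] needs $m$ proportional to $n$. Kumar, Sarkar, Tian and Zhu handled every noise level with $m=\tilde O(s^3)$ [8] and then $m=\tilde O(s^{3/2})$ [9]. Lee, Xu and Chi reached $m=\tilde O(s)$ in polynomial time for the Bernoulli–Gaussian prior [10]. The results in [8, 9, 10] concern random ensembles that satisfy the RIP. For point estimation of random signals, by contrast, coherence and spectral norm are known to suffice [11, 12].

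We show that these two quantities also govern full Bayesian inference. For every matrix with unit columns and

$$t\le \frac{c}{\log^2 n},\qquad s\le \frac{c\,n}{\|\Phi\|^2\log^3 n},$$

the posterior can be sampled at the cost of logarithmically many passes over $\Phi$ (Theorem 3). We know of no earlier sampler that works at every noise level on all incoherent tight frames beyond $s\approx\sqrt m$.

Such frames can have very sparse null vectors, so no isometry estimate holds for all sparse configurations. Sections 3 to 5 instead use only estimates that hold for typical ones. Section 6 treats the evidence and unknown hyper-parameters, and Section 7 shows that both conditions are needed.

## 2. THE HIERARCHICAL MODEL

We observe

$$y=\Phi x+\sigma w=\sum_{i=1}^n\Phi_ix_i+\sigma w,\qquad w\sim\mathcal N(0,I_m).\tag{1}$$

Each $\Phi_i\in\mathbb R^{m\times d}$ has orthonormal columns. The $x_i\in\mathbb R^d$ are independent, with laws $P_i$ invariant under $z\mapsto-z$. The usual setting is $d=1$ with $x_i\mid\alpha_i\sim\mathcal N(0,\alpha_i^{-1})$, where $\alpha_i\in(0,\infty]$ has any proper hyper-prior.

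Larger $d$ accommodates clusters. Let $\Psi_i$ be any collection of columns spanning $d$ dimensions, let its coefficients $z_i$ have any symmetric joint prior, and write $\Psi_iz_i=\Phi_ix_i$. Once $x$ has been sampled, the latent variables $\alpha_i$ or $z_i$ are drawn from their priors conditioned on $x_i$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set

$$E=\Phi^T\Phi-I,\qquad t_{ij}=\|E_{ij}\|,\qquad t=\max_{i,j}t_{ij},\qquad L=d+\log n,$$

where $E_{ij}$ are the $d\times d$ blocks, so $E_{ii}=0$. Let $p\ge1/n$ satisfy

$$\mathbb E\min\{1,|x_i|^2/\sigma^2\}\le p\quad\text{for all }i.$$

Then $s=pn$ is an effective sparsity, and exact zeros are not required. If $\Pr(x_i\ne0)\le p$, the bound holds for every $\sigma$.

The *error* of a sampler is the total variation distance between its output law and the posterior, averaged over $y$ drawn from (1). Our target is error $n^{-\beta}$ for a fixed $\beta\ge1$. Put

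$$K=2\beta+8,\qquad R=4\sqrt{KL},\qquad \eta=1/(20R).$$

**Standing assumptions for Sections 2 to 6.** A number $B\in[\sigma,2^n\sigma]$ is known with $\Pr(\max_i|x_i|>B)\le n^{-K}$, and

$$\varepsilon^2:=d\,p\|\Phi\|^2+t^2L\ \le\ c/L^3.\tag{2}$$

Constants $C$ depend only on $\beta$ and may change from line to line. The constant $c=c(\beta)>0$ is chosen last and sufficiently small. Since $\varepsilon^2\ge1/n$, condition (2) forces $n$ to be large. An event is *rare* if its probability is at most $Cn^{-K}$. We rescale so that $\sigma=1$ unless $\sigma$ is displayed. As in [8], integration and sampling for a single component are treated as primitive operations.

We use two published tools.

**(T1)** (Matrix Chernoff; see [13, Thm. 2.3].) Consider a sum of independent positive semidefinite matrices of dimension $N$, each of norm at most $b$, whose mean has norm at most $\mu$. For $r\ge e\mu$, its norm exceeds $r$ with probability at most $N(e\mu/r)^{r/b}$. Hence, if $N\le nd$, the norm is at most $e^2\mu+(K'+1)bL$ except with probability $n^{-K'}$.

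**(T2)** Let $\varsigma$ be uniform on $\{\pm1\}^n$ and independent of $w$, and let $\varsigma^{(j)}$ denote $\varsigma$ with sign $j$ reversed. Suppose that everywhere

$$\sum_j\big(F(\varsigma,w)-F(\varsigma^{(j)},w)\big)^2+|\nabla_wF|^2\le b^2.$$

Then $\Pr(F-\mathbb EF>2r)\le2e^{-r^2/2b^2}$. This follows by applying [14, Thm. 5.6] in $w$, and [14, Thm. 5.3] to $\mathbb E_wF$.

The analysis uses an auxiliary support. Let $a(z)=\min\{1,|z|^2+1/n\}$. Given $(x,w)$, put each $i$ into a set $S$ independently with probability $a(x_i)$. Then $S$ contains every $i$ with $|x_i|\ge1$. Unconditionally, its indicators are independent with means at most $2p$.

**Lemma 1.** *Outside a rare event, which depends only on $S$ and the norms $|x_j|$,*

$$\|E_{SS}\|\le C\varepsilon\sqrt L,\qquad \max_i\sum_{j\in S}t_{ij}^2\le C\varepsilon^2,\tag{3}$$

$$\Big\|\sum_ja(x_j)\Phi_j\Phi_j^T\Big\|\le3,\qquad \max_i\sum_jt_{ij}^2a(x_j)\le C\varepsilon^2.\tag{4}$$

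Proof: We follow the decoupling argument of [11, 13], with $K'=K+10$. Since $\sum_jt_{ij}^2\le\|\Phi_i^T\Phi\|_F^2\le d\|\Phi\|^2$, the scalar case of (T1) gives the second bound in (3). Also by (T1), $\|\Phi_S\|^2\le CL$.

Fix $J\subset\{1,\dots,n\}$ and condition on a value of $S\cap J$ that satisfies these two bounds. Then

$$\|\Phi_{S\cap J}^T\Phi_{S\setminus J}\|^2=\Big\|\sum_{j\notin J}1_{j\in S}\,\Phi_{S\cap J}^T\Phi_j\Phi_j^T\Phi_{S\cap J}\Big\|.$$

The summands have norm at most $C\varepsilon^2$, and the mean has norm at most $Cp\|\Phi\|^2L$. By (T1), the left side is at most $C\varepsilon^2L$ except with total probability $O(n^{1-K'})$. It never exceeds $n^2$, because $\|\Phi\|^2\le n$.

As $E_{ii}=0$, the matrix $E_{SS}$ is four times the average over $J$ of the zero-padded matrices $\Phi_{S\cap J}^T\Phi_{S\setminus J}$. Convexity gives $\mathbb E(\|E_{SS}\|-C\varepsilon\sqrt L)_+=O(n^{2-K'})$. By Markov's inequality and $\varepsilon\ge n^{-1/2}$, (3) fails with probability $O(n^{3-K'})$.

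Hence, outside a rare event, (3) fails with conditional probability at most $n^{-2}$ given $x$. The sums in (4) are the conditional expectations of $\Phi_S\Phi_S^T$ and $\sum_{j\in S}t_{ij}^2$. Under (3) these are bounded by $2$ and $C\varepsilon^2$, and they are always bounded by $n$. This proves (4). ∎

## 3. SMOOTHED PURSUIT

We first need an estimate whose error causes very little interference on every column. The interference must be well below the noise level, although the error itself is not.

Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\psi_\lambda(u)=\chi(|u|/\lambda)u$. This map is odd, and for an absolute constant $C_\psi$,

$$|\psi_\lambda|\le2\lambda,\qquad\|\psi_\lambda'\|\le C_\psi,\qquad\|\psi''_\lambda\|\le C_\psi/\lambda.$$

**Algorithm 1** Smoothed Pursuit

> **Input:** $\Phi,y,B$.
>
> **Initialise:** $\hat x^0=0$. Let $l_0\ge0$ be the least integer with $3R\,2^{l_0}\ge B$, and put $\lambda_l=3R\,2^{l_0-l}$.
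>
> **Iteration** ($l=0,\dots,l_0$):
> - $u=\hat x^l+\Phi^T(y-\Phi\hat x^l)$.
> - $\hat x_i^{l+1}=u_i-\psi_{\lambda_l}(u_i)$ for every $i$.
>
> **Output:** $\hat x=\hat x^{l_0+1}$.

**Theorem 1.** *Let $\xi=\Phi^Tw$. Outside a rare event, for every $i$,*

$$|\xi_i|\le R,\qquad|x_i-\hat x_i|\le9R,\qquad|(E(x-\hat x))_i|\le\eta.\tag{5}$$

Proof: The first bound is the Gaussian tail bound for $\xi_i\sim\mathcal N(0,I_d)$.

By symmetry, write $x_j=\varsigma_j\bar x_j$ with uniform signs independent of $(\bar x,S,w)$. Fix $\bar x$ and $S$ satisfying (3), (4) and $\max_j|\bar x_j|\le B$. Define an idealised error sequence by $e^0=x$, $f^l=Ee^l$ and

$$e_i^{l+1}=\begin{cases}\psi_{\lambda_l}(x_i+\xi_i+f_i^l)-\xi_i-f_i^l,&i\in S,\\ x_i,&i\notin S.\end{cases}$$

Every $e^l$ and $f^l$ is an odd function of $(\varsigma,w)$, so it has mean zero.

For a vector function $F$, let $DF$ be the matrix whose columns are the differences $D_jF=F(\varsigma,w)-F(\varsigma^{(j)},w)$ and the partial derivatives in $w$. We claim that for all $(\varsigma,w)$ and $l\le l_0+1$,

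$$\|De_S^l\|\le C_*\lambda_l,\qquad C_*=12+8C_\psi.\tag{6}$$

For $l=0$ the left side is at most $2B$, so (6) holds.

Assume (6) for some $l$, and write $\lambda=\lambda_l\ge18$. For $j\notin S$ we have $|x_j|^2\le a(x_j)$. Splitting $f^l$ into the contributions of $S$ and its complement, (3) and (4) give

$$\begin{aligned}\|Df_S^l\|&\le C\varepsilon\sqrt L\,C_*\lambda+2\sqrt3\,\|\Phi_S\|\le\lambda,\\ \|Df_i^l\|&\le C\varepsilon\lambda\quad\text{for every }i.\end{aligned}\tag{7}$$

Let $M$ be block diagonal with blocks $\psi_\lambda'(x_i+\xi_i+f^l_i)$, $i\in S$. Then

$$De_S^{l+1}=(M-I)(D\xi_S+Df_S^l)+Y+Z.$$

The corrections $Y$ and $Z$ occur only in the sign columns. Here $Y$ holds the entries $(i,i)$ and $Z$ holds the entries $(i,j)$ with $j\ne i$.

The first term has norm at most $2(1+C_\psi)\lambda$. The matrix $Y$ is block diagonal, so $\|Y\|\le(4+C_\psi)\lambda$. Reversing sign $j\ne i$ changes the argument of $\psi_\lambda$ only through $f_i^l$, so Taylor's theorem gives $|Z_{ij}|\le C_\psi|D_jf_i^l|^2/\lambda$. By (7), the array $(|D_jf_i^l|^2)_{i\in S,j}$ has column sums at most $\lambda^2$ and row sums at most $Cd\varepsilon^2\lambda^2\le\lambda^2$. Schur's test gives $\|Z\|\le C_\psi\lambda$. The three bounds add up to $(6+4C_\psi)\lambda=C_*\lambda_{l+1}$, which proves (6).

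Apply (T2) and (7) to the projections of $f_i^l$ on a $\frac12$-net of the unit sphere with at most $5^d$ points. Since $l_0\le n$, a union bound shows that outside a rare event

$$|f_i^l|\le C\varepsilon\sqrt L\,\lambda_l\le\lambda_l/3\qquad\text{for all }i\text{ and }l\le l_0+1.$$

On this event, and when all $|\xi_i|\le R$, we have $e^l=x-\hat x^l$ by induction. Indeed the algorithm computes $u=x+\xi+f^l$, which gives the stated recursion on $S$. For $i\notin S$ we have $|u_i|\le1+R+\lambda_l/3\le\lambda_l$, so $\hat x_i^{l+1}=0$.

At the last step, $|x_i-\hat x_i|\le3\lambda_{l_0}=9R$. Also $|f_i^{l_0+1}|\le C\varepsilon L\le\eta$ by (2). ∎

Thresholding with decreasing thresholds is classical, and [15] gives a worst-case coherence analysis. The smoothness of $\psi_\lambda$ is what lets us use the same random signs at every iteration.

## 4. THE LOCALISED POSTERIOR

As in [8], we centre the posterior at the estimate and compare it with a product measure. Put $h=\hat x+\Phi^T(y-\Phi\hat x)$. Let $I_i$ be the closed ball of radius $2R$ about $h_i$, and define

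$$\mu_i(dz)\propto e^{-|z-h_i|^2/2}\,1_{I_i}(z)P_i(dz),\qquad\mu=\mu_1\otimes\dots\otimes\mu_n.$$

Expanding the likelihood shows that the posterior conditioned on $\prod_iI_i$ is

$$\pi(dx)\propto\exp\big(-\tfrac12(x-\hat x)^TE(x-\hat x)\big)\,\mu(dx).\tag{8}$$

Let $\theta_i(x)=-(E(x-\hat x))_i$, which does not depend on $x_i$. Under $\pi$, the conditional density of $x_i$ given the other components, with respect to $\mu_i$, is $\rho_i(\cdot\,;\theta_i(x))$, where

$$\rho_i(z;\theta)=e^{\theta^Tz}\Big/\int e^{\theta^Tz'}\mu_i(dz').$$

Since $I_i$ has diameter $4R$,

$$\tfrac12\le\rho_i(z;\theta)\le2\qquad\text{for }z\in I_i,\ |\theta|\le2\eta.\tag{9}$$

Let $\Omega=\{x:\max_i|\theta_i(x)|\le\eta\}$. Call $y$ *good* if, given $y$, the probability that (3) or (5) fails is at most $n^{-K/2}$. By Markov's inequality, $y$ is good except with probability $Cn^{-K/2}$.

Under (5) we have $x\in\Omega$ and $|x_i-h_i|\le R+\eta\le2R$. So for good $y$ the measures $\mu_i$ are well defined, and $\pi$ is within $n^{-K/2}$ of the posterior. Moreover, for $x\sim\pi$ and $S$ generated from $x$,

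$$\Pr\big(x\notin\Omega\text{ or (3) fails}\big)\le2n^{-K/2}.\tag{10}$$

We now bound the interaction in (8), weighted by the uncertainty of each component. These weights are dependent functions of the data, so bounds for random submatrices do not apply to them directly. We recover them from the support $S$, which Lemma 1 does control.

**Theorem 2.** *Let $v_i^2$ be the trace of the covariance of $\mu_i$, and let $V=\mathrm{diag}(v_iI_d)$. For good $y$,*

$$\|VEV\|\le C\varepsilon L^{3/2},\qquad\kappa:=\max_i\sum_jt_{ij}^2v_j^2\le C\varepsilon^2L.$$

Proof: Expectations are over $x\sim\pi$ and $S$. Put

$$q_i=\int a\,d\mu_i,\qquad \tilde q_i(x)=\mathbb E[a(x_i)\mid x_j,\ j\ne i]\ \ge1/n.$$

By (9), $q_i/2\le\tilde q_i(x)\le2q_i$ on $\Omega$. Hence $\Pr(j\in S)\ge q_j/4$, and (10) yields

$$\sum_jt_{ij}^2q_j\le4\,\mathbb E\sum_{j\in S}t_{ij}^2\le C\varepsilon^2.\tag{11}$$

Define $W_i=1_{i\in S}/\tilde q_i(x)$. Then $0\le W_i\le n$ and $\mathbb EW_i=1$.

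Fix $i\ne j$ and condition on the other components of $x$. By (8), there are probability measures $\mu_i'$ on $I_i$ and $\mu_j'$ on $I_j$ such that $(x_i,x_j)$ has law proportional to

$$\exp\big(-(z-h_i)^TE_{ij}(z'-h_j)\big)\,\mu_i'(dz)\,\mu_j'(dz').$$

The exponent is at most $\delta=4R^2t_{ij}\le1$ in absolute value. Thus the joint density relative to $\mu_i'\otimes\mu_j'$ lies in $[e^{-2\delta},e^{2\delta}]$. So do $\tilde q_i(x)/\int a\,d\mu_i'$ and $\tilde q_j(x)/\int a\,d\mu_j'$. It follows that $e^{-6\delta}\le\mathbb EW_iW_j\le e^{6\delta}$, and therefore

$$|\mathbb EW_iW_j-1|\le CR^2t_{ij}.\tag{12}$$

Let $Q=\mathrm{diag}(q_iI_d)$ and let $b\in\mathbb R^{nd}$ be a unit vector. Define $U_i=\sqrt{q_i}\,W_ib_i$, so that $U$ is supported on $S$. By (12),

$$\big|\mathbb E\,U^TEU-b^TQ^{1/2}EQ^{1/2}b\big|\le CR^2\sum_{i,j}t_{ij}^2\sqrt{q_iq_j}\,|b_i||b_j|\le C\varepsilon^2L.$$

The last step uses (11) and $2\sqrt{q_iq_j}\,|b_i||b_j|\le q_j|b_i|^2+q_i|b_j|^2$.

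If $x\in\Omega$ and (3) holds, then $q_iW_i\le2$ and

$$|U^TEU|\le C\varepsilon\sqrt L\,|U|^2\le C\varepsilon\sqrt L\sum_iW_i|b_i|^2.$$

Otherwise $|U^TEU|\le n^3$. Taking expectations and using (10), we obtain

$$\|Q^{1/2}EQ^{1/2}\|\le C\varepsilon\sqrt L.\tag{13}$$

Finally, $v_i^2\le25R^2q_i$. If $I_i$ meets the unit ball, this holds because $|z|^2\le25R^2a(z)$ on $I_i$. If it does not, then $q_i=1$ and $v_i\le2R$. The theorem now follows from (11) and (13). ∎

The weights $W_i$ are a discrete form of the Georgii–Nguyen–Zessin reweighting for point processes.

## 5. POSTERIOR PURSUIT

Outside $\Omega$ the conditional laws of $\pi$ can be very different from the $\mu_i$, and Theorem 2 says nothing about them. We therefore switch off the field $\theta_i$ whenever it is large. The resulting chain need not be reversible and need not preserve $\pi$. We show that it contracts at every state and that $\pi$ is almost stationary for it.

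**Algorithm 2** Posterior Pursuit

> **Input:** $\Phi,y,B$ and the priors $P_i$.
>
> **Initialise:** Run Algorithm 1 and draw $X\sim\mu$. If some $\mu_i$ is undefined, return $0$. Put $T=(2\beta+4)\log n$.
>
> **Iteration** (repeated a Poisson$(nT)$ number of times):
> - Choose $i$ uniformly and compute $\theta=X_i-\hat x_i-\Phi_i^T\Phi(X-\hat x)$.
> - Redraw $X_i$ from $\rho_i(z;\psi_\eta(\theta))\,\mu_i(dz)$.
>
> **Output:** $X$.

**Theorem 3 (main result).** *For every $\beta\ge1$ there is $c>0$ such that, under the standing assumptions, Algorithm 2 has error at most $n^{-\beta}$. In expectation it uses $O(mnd\log(nB/\sigma))$ arithmetic operations and $O(n\log n)$ single-component draws.*

Proof: The operation count follows by keeping $\Phi(X-\hat x)$ up to date. For the error, fix a good $y$ and write $r_i(z|x)=\rho_i(z;\psi_\eta(\theta_i(x)))$. By (9), $r_i\in[\frac12,2]$ at every state. Let $x^{i,z}$ denote $x$ with component $i$ replaced by $z$. The algorithm runs, for time $T$, the chain on $\prod_iI_i$ with bounded generator

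$$\mathcal Gf(x)=\sum_i\int\big(f(x^{i,z})-f(x)\big)\,r_i(z|x)\,\mu_i(dz).$$

Write $\mathcal P_\tau=e^{\tau\mathcal G}$.

*Step 1: smoothness of the updates.* Regard $F_i(\theta)=\rho_i(\cdot\,;\psi_\eta(\theta))$ as a map into $L^2(\mu_i)$. Take a unit direction, and let $\ell(z)$ be the coordinate of $z$ in that direction, centred under $\rho_i\mu_i$. The first two derivatives of $\rho_i$ in that direction are $\rho_i\ell$ and $\rho_i(\ell^2-\int\ell^2\rho_i\,d\mu_i)$. By (9) and $|\ell|\le4R$, their norms are at most $2v_i$ and $8Rv_i$ when $|\theta|\le2\eta$. The chain rule gives, for all $\theta$,

$$\|F_i'(\theta)\|\le Cv_i,\qquad\|F_i''(\theta)\|\le CRv_i.\tag{14}$$

*Step 2: gradient contraction.* For bounded measurable $f$, let $\nabla_jf(x)\in L^2(\mu_j)$ be the function $z\mapsto f(x^{j,z})$ minus its $\mu_j$-mean. It does not depend on $x_j$. At a fixed state $x$, put

$$g_j=\|\nabla_jf(x)\|,\qquad\Gamma f=\sum_jg_j^2,$$

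$$H_{ij}=\int\|\nabla_if(x^{j,z})-\nabla_if(x)\|^2\mu_j(dz).$$

Expanding squares and using $r_j\ge\frac12$ gives

$$\mathcal G\Gamma f\ge2\sum_j\langle\nabla_jf,\mathcal G\nabla_jf\rangle+\tfrac12\sum_{i\ne j}H_{ij}.\tag{15}$$

Next we compute $\nabla_j\mathcal Gf-\mathcal G\nabla_jf$. The update of component $j$ contributes $-\nabla_jf$. The update of $i\ne j$ contributes, up to a constant in $z$,

$$z\mapsto\langle\nabla_if(x^{j,z}),\Delta_{ij}(z)\rangle,\qquad\Delta_{ij}(z)=r_i(\cdot|x^{j,z})-r_i(\cdot|x).$$

Here we used that $\Delta_{ij}(z)$ has $\mu_i$-mean zero. Constants are orthogonal to $\nabla_jf$, so

$$\sum_j\langle\nabla_jf,\nabla_j\mathcal Gf-\mathcal G\nabla_jf\rangle=-\Gamma f+T_1+T_2,\tag{16}$$

where

$$T_1=\sum_{i\ne j}\int\nabla_jf(x)(z)\,\big\langle\nabla_if(x^{j,z})-\nabla_if(x),\Delta_{ij}(z)\big\rangle\,\mu_j(dz),$$

$$T_2=\sum_{i\ne j}\int\nabla_jf(x)(z)\,\big\langle\nabla_if(x),F_i\big(\theta_i(x)-E_{ij}(z-x_j)\big)\big\rangle\,\mu_j(dz).$$

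By (14), $\|\Delta_{ij}(z)\|\le CRv_it_{ij}$. Cauchy–Schwarz then gives

$$|T_1|\le CR\sum_{i\ne j}g_jv_it_{ij}\sqrt{H_{ij}}\le\tfrac14\sum_{i\ne j}H_{ij}+CR^2\kappa\,\Gamma f.$$

For $T_2$, let $\zeta_i\in\mathbb R^d$ be the gradient of $\theta\mapsto\langle\nabla_if(x),F_i(\theta)\rangle$ at $\theta_i(x)$. Let $\omega_j=\int z\,\nabla_jf(x)(z)\,\mu_j(dz)$. Then $|\zeta_i|\le Cv_ig_i$ and $|\omega_j|\le v_jg_j$.

By (14), the inner product in $T_2$ equals $-\zeta_i^TE_{ij}z$ plus a function with Lipschitz constant at most $CR^2v_ig_it_{ij}^2$ on $I_j$. The standard deviation of that function under $\mu_j$ is at most $v_j$ times this constant. Therefore

$$|T_2|\le|\zeta^TE\omega|+CR^2\sum_{i,j}t_{ij}^2v_iv_jg_ig_j\le C\big(\|VEV\|+R^2\kappa\big)\Gamma f.$$

By Theorem 2 and (2), $\|VEV\|+R^2\kappa\le C\sqrt c$. For small $c$, substituting these bounds into (15) and (16) shows that $f_\tau=\mathcal P_\tau f$ satisfies

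$$(\partial_\tau-\mathcal G)\Gamma f_\tau\le-\Gamma f_\tau$$

at every state. Hence $e^\tau\mathcal P_{T-\tau}\Gamma f_\tau$ is non-increasing in $\tau$. For $0\le f\le1$ we conclude that

$$\Gamma f_T\le e^{-T}\mathcal P_T\Gamma f\le ne^{-T}\quad\text{everywhere}.\tag{17}$$

*Step 3: starting from $\mu$ or from $\pi$ makes little difference.* Let $G_j$ be $f_T$ with its first $j$ components integrated against $\mu_1,\dots,\mu_j$. Then $G_0=f_T$ and $G_n=\mathbb E_\mu f_T$. By (17) and Jensen's inequality, $G_{j-1}-G_j$, as a function of $x_j$, has $L^2(\mu_j)$ norm at most $\sqrt{ne^{-T}}$.

Under $\pi$, condition on all components except $x_j$. If $|\theta_j(x)|\le\eta$, the conditional density of $x_j$ is at most $2$. Otherwise use $|G_{j-1}-G_j|\le1$. Summing over $j$ gives

$$|\mathbb E_\pi f_T-\mathbb E_\mu f_T|\le2n^{3/2}e^{-T/2}+n\,\pi(\Omega^c).$$

*Step 4: $\pi$ is almost stationary.* Start our chain and the exact Gibbs sampler for $\pi$ at the same point drawn from $\pi$, with the same update times and indices. They can be coupled to agree until an update occurs at a state outside $\Omega$. The exact sampler is stationary, so its expected number of such updates is $nT\pi(\Omega^c)$. Thus

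$$|\mathbb E_\pi f_T-\mathbb E_\pi f|\le nT\,\pi(\Omega^c).$$

The output satisfies $\mathbb Ef(X)=\mathbb E_\mu f_T$. By Steps 3 and 4 and (10), its law is within $Cn^{-\beta-1/2}$ of $\pi$. The distance from $\pi$ to the posterior and the probability that $y$ is not good add at most $Cn^{-K/2}$. The total is at most $n^{-\beta}$, since $n$ is large. ∎

Step 2 uses the method of Bakry and Émery [16]. Operator-norm conditions for the mixing of Ising models appear in [17], and mixing within a high-probability region is studied in [18, 19]. Here $\|E\|$ can be as large as $n/m$, so the weights of Theorem 2 are essential.

**Examples.** Take $d=1$. Let $\Phi=[I\ \ H]$, where $H$ is the normalised Walsh–Hadamard matrix of order $m=4^k$. The indicator of a binary subspace of size $\sqrt m$ is mapped by $H$ to the indicator of its dual. So $2\sqrt m$ columns are dependent, and the RIP of that order fails. Yet $t=m^{-1/2}$ and $\|\Phi\|^2=2$, so Theorem 3 applies up to $s$ of order $m/\log^3m$.

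More generally, every unit-norm tight frame has $\|\Phi\|^2=n/m$. If its coherence is a small enough multiple of $\log^{-2}n$, then $m=O(s\log^3n)$ measurements suffice.

**The zero-noise limit.** Take $d=1$ and the prior $(1-p)\delta_0+p\mathcal N(0,1)$, and let $\sigma_0=n^{-\beta-2}$. For $\sigma\ge\sigma_0$, Algorithm 2 costs $O(mn\log n)$.

For $0\le\sigma<\sigma_0$, add noise to raise the variance to $\sigma_0^2$, run Algorithm 1, and keep the indices with $|\hat x_i|>9R\sigma_0$. A non-zero coefficient of size at most $18R\sigma_0$ occurs with probability at most $18R\sigma_0n$. By Theorem 1, the selected set is therefore the true support except with probability $n^{-\beta}$. Drawing from the Gaussian posterior on that set, using the original $y$, has error at most $n^{-\beta}$.

For this prior the cost is thus polynomial uniformly in $\sigma\ge0$. The single Gaussian output proposed in [1] is accurate at the low-noise end, and Algorithm 2 covers the rest of the range.

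## 6. EVIDENCE AND UNKNOWN HYPER-PARAMETERS

A further aim in [1] was to retain the flexibility of estimating the noise variance. This requires the evidence

$$Z(y)=\int\varphi_\sigma(y-\Phi x)\prod_iP_i(dx_i),$$

where $\varphi_\sigma$ is the noise density. Unlike the cost function of [1], it has every $\alpha_i$ integrated out.

**Theorem 4.** *(a) Under the standing assumptions, a polynomial-time randomised algorithm returns $\hat Z$ with $\mathbb E|\hat Z/Z(y)-1|\le Cn^{1-\beta}$.*

*(b) Suppose that $\sigma$ and the $P_i$ depend on an unknown $\vartheta$, which has a prior on a finite set $\Theta$. If the standing assumptions hold for each $\vartheta$, then the joint posterior of $(\vartheta,x)$ can be sampled with error $Cn^{1-\beta}$ in time polynomial in $m,n,d$ and $|\Theta|$.*

Proof: We use the usual reduction from integration to sampling and generate $X_1,\dots,X_n$ in turn. At stage $i$, consider the reduced model with data $y-\sum_{j<i}\Phi_jX_j$ and with $P_j=\delta_0$ for $j<i$. It satisfies the standing assumptions. Run Algorithm 2 on it $N=\lceil n^{2\beta}\rceil$ times, obtaining $X^{(1)},\dots,X^{(N)}$. Draw $X_i$ from

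$$k_i(z)P_i(dz):=\frac1N\sum_{l=1}^Nr_i(z|X^{(l)})\,\mu_i(dz),$$

taking $k_i=1$ if $\mu$ is undefined. Return

$$\hat Z=\varphi_\sigma(y-\Phi X)\Big/\prod_ik_i(X_i).$$

Let $\mathbf Q$ be the joint law of $y$ and all variables generated. Let $\mathbf P$ be the corresponding law when each $X_i$ is instead drawn from the true conditional density $k_i^*$ of $x_i$ given $y$ and the preceding components.

Under $\mathbf P$, the reduced data follow the reduced model. When they are good, the $i$th marginal of $\pi$ is $\mathbb E_\pi[\rho_i(\cdot\,;\theta_i(x))]\mu_i$, and $\rho_i=r_i$ on $\Omega$. Since $r_i\le2$, the empirical average above deviates from its mean by at most $2/\sqrt N$ in expected $L^1(\mu_i)$ norm. Theorem 3 and (10) now give

$$\mathbb E_{\mathbf P}\|k_i-k_i^*\|_{L^1(P_i)}\le Cn^{-\beta}.$$

Coupling stage by stage yields $\|\mathbf P-\mathbf Q\|_1\le Cn^{1-\beta}$. The absolutely continuous part of $\mathbf P$ has density $\prod_ik_i^*(X_i)/k_i(X_i)=\hat Z/Z(y)$ with respect to $\mathbf Q$. This proves (a).

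Since $Z$ is the density of $y$, part (a) says that $\int\mathbb E|\hat Z_\vartheta(y)-Z_\vartheta(y)|\,dy\le Cn^{1-\beta}$ for each $\vartheta$. Draw $\vartheta$ with probability proportional to $\Pr(\vartheta)\hat Z_\vartheta(y)$. The distance from its true posterior is at most

$$\frac{\sum_\vartheta\Pr(\vartheta)\,|\hat Z_\vartheta(y)-Z_\vartheta(y)|}{\sum_\vartheta\Pr(\vartheta)\,Z_\vartheta(y)}.$$

The denominator is the density of $y$, so the expectation of this ratio is at most $Cn^{1-\beta}$. Running Algorithm 2 with the selected $\vartheta$ proves (b). ∎

## 7. NECESSITY OF THE CONDITIONS

In the short integer solution (SIS) problem, one is given a uniform matrix $A\in\{0,\dots,q-1\}^{r\times M}$ and must find a non-zero $b\in\{-2,\dots,2\}^M$ with $Ab\equiv0\pmod q$. We take $M=r^4$ and $q$ a power of two that is polynomial in $r$. For large enough polynomial $q$, solving SIS with constant probability is as hard as approximating worst-case lattice problems within polynomial factors [20, 21].

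**Theorem 5.** *Let $d=1$, and let each $x_i$ equal $0,1,-1$ with probabilities $1-p,\,p/2,\,p/2$. Suppose that a randomised algorithm, with running time polynomial in $m,n$ and $1/\sigma$, has error at most $1/2$ on all instances in one of the following classes, where $C_0$ is a suitable absolute constant:*

*(a) $p=\log^{-4}n$, $\ \|\Phi\|^2\le2$ and $t\le C_0\log\log n/\log n$;*

*(b) $t\le n^{-1/9}$ and $p\|\Phi\|^2\le C_0\log n$.*

*Then SIS can be solved in polynomial time with probability $1/2-o(1)$.*

Proof: In each case we build from $A$ a matrix $\Phi$ with three properties. Put $\gamma=1/(nqr)$.

1. If $x,x'$ are ternary and $\Phi x\ne\Phi x'$, then $|\Phi x-\Phi x'|\ge\gamma$.
2. Distinct ternary $x,x'$ with $\Phi x=\Phi x'$ yield an SIS solution.
3. Any guess of $x$ from $\Phi x$ is correct with probability $o(1)$.

These properties suffice. Generate $x$ and $y$ with $\sigma=\gamma/(mn)$, and let $x'$ be an exact posterior draw. Since $(x',y)$ and $(x,y)$ have the same law, both $\Phi x$ and $\Phi x'$ are within $\gamma/3$ of $y$ with probability $1-o(1)$. By properties 1 and 3, $\Phi x'=\Phi x$ and $x'\ne x$ with probability $1-o(1)$. Replacing $x'$ by the algorithm's output loses at most $1/2$ in probability.

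*Class (a).* Let $k$ be an even integer nearest to $\log M/(4\log\log M)$, and let $n=kM$. Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex. Their only linear relation, up to scale, is $\sum_ju_j=0$. For each column $A_g$ of $A$, form a group of $k$ unit columns

$$\phi_{g,j}=\Big(\sqrt{1-|\gamma A_g|^2}\;e_g\otimes u_j,\ \ \gamma A_g\Big),\qquad j=1,\dots,k.$$

As $|\gamma A_g|\le1/n$, we have $t\le1/(k-1)+n^{-2}$ and $\|\Phi\|^2\le k/(k-1)+1/n\le2$.

If $x-x'$ is not constant on some group, the first part of $\Phi(x-x')$ has norm at least $1/2$. Otherwise $x-x'$ equals an integer $b_g$ on each group $g$, and $\Phi(x-x')=(0,k\gamma Ab)$. This gives properties 1 and 2.

Fix $z\in\{0,1\}^k$ with $k/2$ ones. Call a group *ambiguous* if its coefficients equal $z$ or $z-\mathbf 1$. These two patterns have equal prior probability $M^{-1/2-o(1)}$, and they contribute equally to the first part of $\Phi x$. With probability $1-o(1)$ there are at least $r^{3/2}$ ambiguous groups. Condition on their positions and on all other groups. Then $x$ is uniform on at least $2^{r^{3/2}}$ points, while $\Phi x$ takes at most $(2nq+1)^r=2^{O(r\log r)}$ values. This gives property 3.

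*Class (b).* Let $n=M$. Expand each row of $A$ into its $\log_2q$ rows of binary digits, replace $0$ by $-1$, and append a row of ones. Divide by $\sqrt m$, where $m=r\log_2q+1$. Standard bounds for random sign matrices give $t=O(\sqrt{\log n/m})\le n^{-1/9}$ and $\|\Phi\|^2=O(n/m)$ with probability $1-o(1)$. Take $p=4m\log_2(2n+1)/n$.

Property 1 holds because $\sqrt m\,\Phi$ is integral. Property 2 holds because $\Phi b=0$ implies $Ab=0$. With probability $1-o(1)$ the support of $x$ has at least $pn/2$ elements. Given such a support, $x$ is uniform on at least $(2n+1)^{2m}$ points, while $\Phi x$ takes at most $(2n+1)^m$ values. This gives property 3. ∎

Class (a) meets the spectral part of (2), and class (b) meets the coherence part. So each part is necessary up to logarithmic factors, over the class of priors in Theorem 3. Cryptographic obstacles to posterior sampling were found earlier for priors given by diffusion models [22].

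## 8. CONCLUSION

The programme of [1] was to obtain a full distribution with the cost and guarantees of a pursuit algorithm. We have shown that this is possible for the true posterior, at nearly linear sparsity, under conditions on coherence and spectral norm alone. The evidence can be computed under the same conditions, so the noise variance and sparsity level need not be known.

The guarantees are averages over data drawn from the model, and we have not optimised the constants or run experiments. In the nearly linear regime, the critical coherence lies between the orders $1/\log^2n$ and $\log\log n/\log n$, assuming that SIS is hard. Its exact order remains open.
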